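# Trading Running Time for the Cost Ratio in Learning and Covering with Response-Dependent Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the cost of an action depends on its response, Sabato's greedy algorithm identifies one of $n$ hypotheses within a factor $r(\ln n+1)$ of the optimal worst-case cost, where $r$ is the second-smallest cost ratio. Sabato asked whether an efficient non-greedy algorithm can do better. We show that $r$ can be removed from the leading term, and we determine the running time that this requires. For all fixed $r$ and $\epsilon\in(0,1]$, a polynomial-time algorithm attains the factor $(1+\epsilon)\ln n+O(r/\epsilon)$. An analogous guarantee holds for all monotone submodular objectives. The degree of the polynomial is exponential in $r$. We prove that this is unavoidable under the randomized Exponential Time Hypothesis, even with three responses. More precisely, for $\beta$ between $2$ and a constant multiple of $r/\log r$, the least degree that permits the factor $(\beta+o(1))\ln n$ is $2^{\Theta(r/\beta)}$.

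**Keywords:** interactive learning, submodular cover, response-dependent costs, hardness of approximation

## 1. Introduction

An interactive covering algorithm chooses actions one at a time, and an unknown hypothesis determines the response to each. The algorithm must raise a monotone submodular objective to a threshold $Q$ at the smallest possible worst-case cost. This model is due to Guillory and Bilmes [6]. It includes exact active learning, where the task is to identify the hypothesis. We study the version in which the price of an action depends on its response, as with a medical test that harms only some patients.

Sabato [16] proved that for learning objectives, a greedy algorithm has approximation factor $r(\ln(Q/\eta)+1)$. Here $\eta$ is the granularity of the objective, and $r$ is the largest ratio between a cost of an action and its second-smallest cost. The same paper proves a lower bound of $\min(r,Q/\eta)/\log_2(Q/\eta)$ for local greedy algorithms, and leaves open what other efficient algorithms can achieve. Earlier, Saettler, Laber and Cicalese [17] gave a logarithmic approximation for function evaluation with two responses, and asked whether one exists for more responses.

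We show that the dependence on $r$ can be moved from the approximation factor to the running time, and we find the rate of exchange. For identification among $n$ hypotheses, with input size $M$, the results are as follows.

- For every $\beta>1$, the factor $(\beta+o(1))\ln n$ is attainable in time $M^{2^{O(1+r/(\beta-1))}}$. Thus, for each fixed $r$, the polynomial-time approximation threshold is $\ln n$, as it is for ordinary costs.
- Under the randomized Exponential Time Hypothesis (ETH), an algorithm with running time $O(M^a)$ has factor $\Omega\big(\frac{r}{\ln(ra)}\ln n\big)$. This holds for every fixed $r$ and $a$, with three responses and an absolute implied constant.

For example, the factor $2\ln n+O(r)$ takes time $M^{2^{\Theta(r)}}$ as $r$ grows. The lower bound also gives a conditional negative answer to the question of [17].

An expensive response acts as a precedence constraint that may be violated for a fee. Decision trees with strict precedence constraints are studied in [18]. Our reduction builds on two ideas from parameterized complexity. The first is to create a gap by hashing, as in Marx [15] (see also [8]), using an error-correcting code as in [12]. The second is to use clique-free graphs as the elements of a covering problem, as reported by Guruswami and Ren [9]. That work, like that of Lin and Zheng [14], gives a gap of order $\log n/\log\log n$ for parameterized set cover. For fixed $r$ we cannot afford the loss of $\log\log n$. We avoid it using random sparsification and a variable-length version of the universal clique-free graphs of Häggkvist and Hell [10] (see also [4]).

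Section 2 fixes notation and gives an example. Section 3 describes the algorithm. Section 4 proves both bounds, and Section 5 lists the remaining gaps.

## 2. Definitions and Preliminaries

We mostly follow the notation of [16]. There are finite sets $\mathcal X$ of actions and $\mathcal Y$ of responses, with $|\mathcal Y|\ge2$, and a hypothesis class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$. Selecting $x$ under the true hypothesis $h^*$ returns $h^*(x)$ and costs $\mathrm{cost}(x,h^*(x))\ge0$. For $S\subseteq\mathcal X\times\mathcal Y$, the version space $\mathrm{VS}(S)$ consists of the hypotheses that agree with $S$. We call $S$ *consistent* if $\mathrm{VS}(S)\ne\emptyset$.

The objective $f:2^{\mathcal X\times\mathcal Y}\to\mathbb R_+$ is monotone and submodular, with $f(\emptyset)=0$. Its *residual* is
$$R(S):=Q-\min(f(S),Q).$$
The residual is non-increasing and supermodular, so $R(S)-R(S\cup\{e\})$ is non-increasing in $S$. We assume that $R(S)>0$ implies $R(S)\ge\eta$.

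An interactive algorithm $\mathcal A$ must collect a set $S$ with $R(S)=0$. Its largest total cost over $h^*\in\mathcal H$ is $\mathrm{cost}(\mathcal A)$. The least possible value of this cost is $\mathrm{OPT}$, which we assume is finite. An action never needs to be repeated, since its response can be reused.

A *learning objective* is a non-increasing function of $\mathrm{VS}(S)$. An *identification instance* uses the version-space reduction objective $f(S)=1-|\mathrm{VS}(S)|/|\mathcal H|$, with $Q=1-1/|\mathcal H|$ and $\eta=1/|\mathcal H|$.

Let $\phi(x)$ be the second-smallest entry of the multiset $\{\mathrm{cost}(x,y):y\in\mathcal Y\}$. The three cost ratios of [16] are the least numbers in $[1,\infty]$ such that, for all $x,x',y,y'$,
$$\mathrm{cost}(x,y)\le r^{[2]}\phi(x),\qquad \mathrm{cost}(x,y)\le gr^{[2]}\phi(x'),\qquad \mathrm{cost}(x,y)\le r_{\mathrm{cost}}\,\mathrm{cost}(x,y').$$
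Put $\rho:=r^{[2]}$ for learning objectives, and $\rho:=\min(gr^{[2]},r_{\mathrm{cost}})$ otherwise. Both greedy guarantees in [16] have the form $O(\rho(\ln(Q/\eta)+1))$.

The input consists of the table of $\mathcal H$, the rational costs, $Q$, and a value oracle for $f$. We write $M$ for its size, including the length of an oracle answer. Running time is the time needed to output the whole decision tree. A randomized algorithm must output a tree that meets its guarantee with probability at least $2/3$.

**Assumption 1 (randomized ETH).** For some $s>0$, no bounded-error randomized algorithm decides 3-SAT on $n$ variables in time $O(2^{sn})$.

We use the following standard consequence [2, 11].

**Fact 2.1.** Under Assumption 1, there are $\gamma>0$ and $k_0\ge3$ such that for every fixed $k\ge k_0$, no bounded-error algorithm decides $k$-Clique on $N$ vertices in time $O(N^{\gamma k})$.

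Indeed, by [11], 3-coloring an $n$-vertex graph requires time $2^{\Omega(n)}$. Splitting the vertices into $k$ groups reduces this problem to $k$-Clique on at most $k3^{\lceil n/k\rceil}$ vertices.

### 2.1. An example

The greedy algorithm of [16] maximizes the worst-case ratio between the gain and the cost of one action. The following identification instance shows that it can lose the product of $r$ and $\log|\mathcal H|$.

Let $r\ge2$ be an integer. Index the hypotheses by pairs $(i,w)\in[r]\times\{0,1\}^t$, and call a hypothesis *rare* if $i=1$. There are three kinds of actions.

- One action reveals whether $h^*$ is rare, and always costs $1$.
- For each $j\in[t]$, one action reveals the bit $w_j$, and always costs $r/4$.
- For each hypothesis $h$ there is a *guess*. It returns $2$ if exactly one of $h,h^*$ is rare, $1$ if $h=h^*$, and $0$ otherwise. The responses $0,1,2$ cost $0,1,r$ respectively.

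Here $r^{[2]}=r$. Testing rarity and then guessing all hypotheses of the right kind shows that $\mathrm{OPT}\le2$.

Suppose that only bits have been queried so far, and measure gain as a fraction of the current version space. The rarity test has utility $1/r$, a guess has utility at most $1/r$, and an unqueried bit has utility $2/r$. Greedy therefore queries all the bits, and its factor is at least $\frac r8\log_2(|\mathcal H|/r)$. It overlooks the rarity test, whose value lies in making later actions safe.

## 3. Generalizing greedy steps to plans

Our algorithm compares whole plans, each of which shrinks the residual by a large factor. We first describe it for objectives with the following property.

**Definition 3.1.** An objective is *splitting* if $R(S)=0$ for every inconsistent $S$, and for all $S$ and $x$,
$$\sum_{y\in\mathcal Y}R(S\cup\{(x,y)\})\le R(S).$$

The responses to an action partition the version space. Hence the following objectives are splitting:

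- version-space reduction, whose residual is $\max(|\mathrm{VS}(S)|-1,0)/|\mathcal H|$;
- the surrogate objective of [6], whose residual is the sum over $h\in\mathrm{VS}(S)$ of the residuals of hypothesis-dependent objectives, divided by $|\mathcal H|$;
- the equivalence class objective of [5], whose residual is the weight of the pairs in $\mathrm{VS}(S)$ that lie in different classes.

Fix an integer $L\ge1$ and put
$$\delta:=(1+1/L)^{-L(L+1)},\qquad\text{so that}\quad 4^{-L}\le\delta\le e^{-L}.$$
Let $S$ be the current history, with $R(S)>0$. Call a set $W$ *heavy* if $R(W)>\delta R(S)$, and *light* otherwise. A pair $(x,y)$ is *forced at $W$* if $W\cup\{(x,y')\}$ is light for every $y'\ne y$.

A *skeleton* is a rooted tree in which each node $u$ carries a heavy set $W_u$, and the root carries $S$. Each internal node also carries an action $x_u$. It has one child for each $y$ such that $W_u\cup\{(x_u,y)\}$ is heavy, and the child carries this set.

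A *plan* is a skeleton together with a *batch* $A_u$ of pairs forced at $W_u$, for every node $u$. The *path* $\Pi_v$ of a leaf $v$ lists, from the root downward, each batch followed by the pair that leads to the next node. It ends with the batch $A_v$. The plan is *complete* if $S\cup\Pi_v$ is light for every leaf $v$.

To execute a complete plan, start at the root. At a node $u$, select the actions of $A_u$. If $u$ is internal, then select $x_u$ and move to the matching child. Stop as soon as the history is light.

An unpredicted response in a batch makes the history light. So does a response to $x_u$ that has no child, and so does reaching the end of a path. Therefore:

> $(\ast)$ Every execution ends with a light history, and consists of a proper prefix of some path followed by one more pair.

The algorithm $\mathcal A_L$ works in phases while $R(S)>0$. In each phase it generates the list of plans given by Lemma 4.6 below, and discards the incomplete ones. It simulates the others on every $h\in\mathrm{VS}(S)$, and executes one with the least worst-case cost.

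## 4. Tight bounds on the running time

We prove the following two theorems.

**Theorem 4.1.** The algorithm $\mathcal A_L$ is deterministic and runs in time $M^{2^{O(L)}}$. For every splitting objective,
$$\mathrm{cost}(\mathcal A_L)\le(L+\rho+6)\Big(1+\frac{\ln(Q/\eta)}{L}\Big)\mathrm{OPT}.$$
For an arbitrary monotone submodular objective, the same guarantee is attainable with $|\mathcal H|Q/\eta$ in place of $Q/\eta$.

For $\epsilon\in(0,1]$ and $L=\lceil(\rho+6)/\epsilon\rceil$, the factor is $(1+\epsilon)\ln(Q/\eta)+O(\rho/\epsilon)$.

The leading constant cannot be brought below $1$ unless $\mathrm P=\mathrm{NP}$, since approximating set cover on $n$ elements within $(1-\epsilon)\ln n$ is NP-hard [3]. To express set cover as identification, take a hypothesis for each element and one extra hypothesis. The action for a set costs $1$. It names the true element if that element lies in the set, and returns $0$ otherwise.

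**Theorem 4.2.** Under Assumption 1, there is a constant $c>0$ such that the following holds for every integer $r\ge2$ and every real $a\ge1$. No randomized algorithm with running time $O(M^a)$ has approximation factor
$$\Big(\frac{c\,r}{\ln(ra)}+o(1)\Big)\ln|\mathcal H|$$
on identification instances with $|\mathcal Y|=3$ and $r^{[2]}=r$.

The algorithm, the constant in its running time and the $o(1)$ term may all depend on $r$ and $a$.

Let $a(r,\beta)$ be the infimum of the exponents $a\ge1$ for which time $O(M^a)$ permits the factor $(\beta+o(1))\ln|\mathcal H|$ on identification instances with $r^{[2]}\le r$. Taking $L=\lceil(r+6)/(\beta-1)\rceil$ in Theorem 4.1 and rearranging Theorem 4.2 gives the tradeoff.

**Corollary 4.3.** Under Assumption 1, for all integers $r\ge2$ and all $\beta>1$,
$$\frac1r\,e^{cr/\beta}\le a(r,\beta)\le2^{O(1+r/(\beta-1))}.$$
In particular, $a(r,\beta)=2^{\Theta(r/\beta)}$ whenever $2\le\beta\le cr/(2\ln r)$.

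### 4.1. An approximation upper bound

We show that some plan pays $(L+6)\mathrm{OPT}$ for all its responses except the last. The ratio $\rho$ is then charged only once per phase.

Write $\bar c(x):=\max_{h\in\mathcal H}\mathrm{cost}(x,h(x))$. The first lemma collects observations from the proofs in [16]. It is our only use of the cost ratios.

**Lemma 4.4.** Some optimal algorithm $\mathcal A^*$ selects only actions with $\bar c(x)\le\rho\,\mathrm{OPT}$.

*Proof.* For a learning objective, an action with only one possible response leaves the version space unchanged, and can be skipped. So we may assume that every selected action has two possible responses. Both cost at most $\mathrm{OPT}$. Hence $\phi(x)\le\mathrm{OPT}$ and $\bar c(x)\le r^{[2]}\mathrm{OPT}$.

For a general objective, take any optimal algorithm. Every selected action has a response that costs at most $\mathrm{OPT}$, so $\bar c(x)\le r_{\mathrm{cost}}\mathrm{OPT}$. If $\min_{x'}\phi(x')\le\mathrm{OPT}$, then also $\bar c(x)\le gr^{[2]}\mathrm{OPT}$. Otherwise, each action has at most one response that costs at most $\mathrm{OPT}$. The algorithm then has the same run under all hypotheses, so $\bar c(x)\le\mathrm{OPT}$ for every selected action. ∎

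The batches must be chosen jointly, with a separate budget at each node. The next lemma does this by combining partial enumeration, as in [13], with small greedy steps in the spirit of continuous greedy [1].

**Lemma 4.5.** Let a finite set $E$ be partitioned into parts $E_u$, $u\in I$, and let its elements have non-negative costs. Let $\Phi:2^E\to\mathbb R_+$ be non-increasing and supermodular. With $(|E|+2)^{O(|I|L^2)}$ operations and evaluations of $\Phi$, one can list subsets of $E$ with the following property. For every $A^*$ with $\Phi(A^*)=0$, some listed set $A$ satisfies:

1. $\Phi(A)\le\delta\,\Phi(\emptyset)$;
2. $\mathrm{cost}(A\cap E_u)\le(L+6)\,\mathrm{cost}(A^*\cap E_u)$ for every $u$;
3. $A\cap E_u=\emptyset$ whenever $A^*\cap E_u=\emptyset$.

*Proof.* Write $A_u^*=A^*\cap E_u$ and $c_u=\mathrm{cost}(A_u^*)$. We describe a procedure that makes guesses. The list consists of its outputs over all guesses, and we analyze the correct ones.

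If $|A_u^*|\le L^2$, guess $A_u^*$, put it in $A$, and never add anything else from $E_u$. This gives property 3.

For each other part, guess the $L^2$ most expensive elements of $A_u^*$. Put them in $A$, along with all zero-cost elements of $E_u$. Call an element of $E_u$ *eligible* if it costs no more than the cheapest guessed element. Eligible elements cost at most $c_u/L^2$, and all of $A_u^*\setminus A$ is eligible. Also guess a number
$$\tau_u\in[c_u/L,\ c_u/L+c_u/L^2].$$
If $m_u$ is the largest guessed cost, then $m_u\le c_u\le|E|m_u$. So $\tau_u$ can be taken to be $jm_u/L^2$ for an integer $j\le L|E|$. The number of guesses is thus within the stated bound.

Now perform $L(L+1)$ rounds. In each round, visit each of these other parts once. Repeatedly add an eligible element outside $A$ with the largest decrease of $\Phi$ per unit cost. End the visit when it has spent at least $\tau_u$, or when no eligible element remains. A visit spends at most $c_u/L+2c_u/L^2$, so
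$$\mathrm{cost}(A\cap E_u)\le c_u+L(L+1)\Big(\frac1L+\frac2{L^2}\Big)c_u\le(L+6)c_u .$$

To prove property 1, suppose that a round starts with $A$ and ends with $A'$. Put
$$\Delta_u:=\sum_{e\in A_u^*\setminus A'}\big(\Phi(A')-\Phi(A'\cup\{e\})\big).$$
By supermodularity, $\sum_u\Delta_u\ge\Phi(A')-\Phi(A'\cup A^*)=\Phi(A')$.

If $\Delta_u>0$, some element of $A_u^*\setminus A'$ decreases $\Phi$ at $A'$ by at least $\Delta_u/c_u$ per unit cost. This element was available throughout the round, with at least that ratio. The visit to part $u$ therefore spent at least $c_u/L$, and decreased $\Phi$ by at least $\Delta_u/L$.

Summing over $u$ gives $\Phi(A)-\Phi(A')\ge\Phi(A')/L$. Each round thus divides $\Phi$ by at least $1+1/L$, and property 1 follows. ∎

The main step is to compress an optimal algorithm into a skeleton of bounded size.

**Lemma 4.6.** Let $f$ be splitting, and let $R(S)>0$. In time $M^{2^{O(L)}}$ one can list plans, one of which is complete and has worst-case cost at most $(L+\rho+6)\mathrm{OPT}$.

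*Proof.* Let $\mathcal A^*$ be as in Lemma 4.4. Let $C\le\rho\,\mathrm{OPT}$ be the largest value of $\bar c$ on the actions that it can select.

*A plan obtained from $\mathcal A^*$.* We build a skeleton and batches $A_u^*$ from the root downward. Along each branch we maintain a history $P$ of $\mathcal A^*$, which is empty at the root. At a node $u$, apply the first applicable rule below.

1. If $R(P)=0$, make $u$ a leaf.
2. Otherwise $P$ is consistent, and $\mathcal A^*$ selects some action $x$ after $P$. If there is a $y$ such that $(x,y)$ is forced at $W_u$ and $P\cup\{(x,y)\}$ is consistent, add $(x,y)$ to both $A_u^*$ and $P$. Then apply the rules again at $u$.
3. Otherwise, set $x_u=x$. Continue at each child, with the corresponding pair added to $P$.

The process terminates because $\mathcal A^*$ does. For each leaf $v$, the path $\Pi_v^*$ is the final value of $P$, so $R(\Pi_v^*)=0$.

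*The skeleton is small.* In rule 3 there is at least one child. Otherwise all responses would be forced, including a consistent one, and rule 2 would apply. If there is exactly one child, its response is forced. Since rule 2 did not apply, this response makes $P$ inconsistent, so the child is a leaf.

By the splitting property,
$$\sum_{\text{leaves }v}R(W_v)\le R(S).\tag{1}$$
All the sets $W_v$ are heavy, so there are fewer than $1/\delta$ leaves. The number of nodes with one child is at most the number of leaves, and so is the number of nodes with several children. The skeleton therefore has at most $3/\delta\le3\cdot4^L$ nodes.

A skeleton is determined by listing, in breadth-first order, the action of each node or a leaf symbol. We can thus enumerate all skeletons of this size, and all possible values of $C$, in time $M^{2^{O(L)}}$.

*Recovering the batches.* Given the skeleton and $C$, let $E_u$ contain a separate copy of each pair $(x,y)$ that is forced at $W_u$ and has $\bar c(x)\le C$. A subset $A$ of $E=\bigcup_uE_u$ specifies batches, and hence paths $\Pi_v$. Define
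$$\Phi(A):=\sum_{\text{leaves }v}R(S\cup\Pi_v).$$
This function is non-increasing and supermodular. It vanishes on the batches $A_u^*$, and $\Phi(\emptyset)\le R(S)$ by (1). We list the plans given by Lemma 4.5. One of them satisfies properties 1–3 relative to the batches $A^*_u$. It is complete by property 1.

*The cost of this plan.* Fix a leaf $v$. If $\Pi_v^*$ is consistent, it is a history of $\mathcal A^*$ under some hypothesis, and costs at most $\mathrm{OPT}$. By property 2, $\Pi_v$ costs at most $(L+6)\mathrm{OPT}$.

If $\Pi_v^*$ is inconsistent, it became so at the pair leading into $v$, and $A_v^*=\emptyset$. By property 3, this pair is last in both $\Pi_v^*$ and $\Pi_v$. The rest of $\Pi_v^*$ is consistent, so the rest of $\Pi_v$ costs at most $(L+6)\mathrm{OPT}$.

In both cases, every proper prefix of $\Pi_v$ costs at most $(L+6)\mathrm{OPT}$. By $(\ast)$, an execution pays for such a prefix and for one more response, which costs at most $C$. ∎

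*Proof of Theorem 4.1.* Each phase multiplies the residual by at most $e^{-L}$, and a phase starts only if the residual is at least $\eta$. There are therefore at most $1+\ln(Q/\eta)/L$ phases, and Lemma 4.6 gives the cost bound. Each phase selects a new action, so there are also at most $|\mathcal X|$ phases. Simulating the algorithm on every hypothesis produces its decision tree within the stated time.

For an arbitrary objective we use a product construction, as in [7]. Let
$$R'(S):=|\mathrm{VS}(S)|\cdot R(S).$$
A product of non-negative, non-increasing supermodular functions $g_1,g_2$ has the same three properties. Indeed, with $S'=S\cup\{e\}$, its decrease is
$$\big(g_1(S)-g_1(S')\big)g_2(S)+g_1(S')\big(g_2(S)-g_2(S')\big),$$
and all four factors are non-negative and non-increasing in $S$.

Hence $|\mathcal H|Q-R'$ is a splitting objective with threshold $|\mathcal H|Q$ and granularity $\eta$. On consistent sets, $R'$ and $R$ have the same zeros. The feasible algorithms, the value $\mathrm{OPT}$ and the conclusion of Lemma 4.4 are therefore unchanged, and the argument above applies. ∎

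### 4.2. A lower bound for learning objectives

We reduce from $k$-Clique. The instance contains many independent *locks*. An algorithm that knows a clique can open all the locks that it needs at total cost $1$. If there is no clique, opening a lock costs $r$ and reveals only $O(\log(rk))$ bits about the hypothesis.

Fix $r\ge2$ and $k\ge3$, and put $\kappa=\binom k2$ and $d=4\kappa$. Asymptotic notation in $N$ may hide constants that depend on $r$ and $k$. Call a graph *sparse* if every set of $t$ vertices spans at most $dt$ edges, for every $t$.

We first construct a random clique-free graph that contains any given sparse clique-free graph with a probability that is only singly exponential in its size.

**Lemma 4.7.** There is an integer $F=k^{O(1)}$ with the following property. Given a graph $G$ on $N$ vertices, one can sample in time $O(N^3)$ a $K_k$-free subgraph $U\subseteq G$ such that
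$$\Pr[J\subseteq U]\ge2^{-Fm}$$
for every sparse $K_k$-free subgraph $J\subseteq G$ with $m\le N/F$ edges.

*Proof.* Put $D=4d$, and write $\alpha[t]$ for the length-$t$ prefix of a binary string $\alpha$. A *label* is a tuple $(\lambda,\alpha,B,t,\Gamma)$, where:

- $\lambda\ge1$ and $t\ge0$ are integers;
- $\alpha$ is a binary string, and $B$ is a set of at most $D$ strings of length $|\alpha|$;
- $\Gamma$ is a simple $K_{k-1}$-free graph whose vertices are at most $D$ strings of length $t$.

Labels with equal $\lambda$ are never joined. Labels $w,v$ with $\lambda_w<\lambda_v$ are *joined* if both of the following hold.

(i) Some string in $B_w$ is a prefix or an extension of $\alpha_v$ (possibly equal to it).

(ii) We have $|\alpha_v|\ge t_w$, and $\alpha_v[t_w]$ is a vertex of $\Gamma_w$. Moreover, it is adjacent to every vertex of $\Gamma_w$ that has the form $b[t_w]$ with $b\in B_v$.

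*No $k$ labels are pairwise joined.* Suppose that $w,v_1,\dots,v_{k-1}$ are, in increasing order of $\lambda$, and put $t=t_w$. By (ii), all the strings $\alpha_{v_i}$ have length at least $t$, and their length-$t$ prefixes are vertices of $\Gamma_w$. For $i<j$, condition (i) for $v_i,v_j$ gives $b\in B_{v_i}$ with $b[t]=\alpha_{v_j}[t]$. Condition (ii) for $w,v_i$ then makes $\alpha_{v_i}[t]$ and $\alpha_{v_j}[t]$ adjacent. So $\Gamma_w$ contains $K_{k-1}$, a contradiction.

*The graph $J$ has short labels.* Discard its isolated vertices, leaving at most $2m$ vertices. In successive rounds, delete all vertices whose current degree is at most $D$. By sparsity, each round deletes at least half of the remaining vertices. Properly color the vertices of each round with colors in $[D+1]$. A vertex $v$ of round $i\ge1$ and color $j$ gets $\lambda_v=(D+1)(i-1)+j$. Then $\sum_v\lambda_v=O(Dm)$, and adjacent vertices get different values. Orient each edge toward the larger value. Every out-neighborhood $N^+(v)$ has at most $D$ vertices.

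Give each vertex $v$ an independent, uniformly random infinite binary string $\xi_v$. Let $t_w$ be the least length at which these strings distinguish all vertices reachable from $w$ in one or two steps. There are at most $D+D^2$ such vertices, so $\Pr[t_w>t]\le(D+D^2)^22^{-t}$ and $\mathbb E\,t_w=O(\log D)$. Fix strings for which $\sum_wt_w=O(m\log D)$.

Let $n_v$ be the maximum of $t_w$ over the in-neighbors $w$ of $v$, or $0$ if there are none. Then $\sum_vn_v\le D\sum_wt_w$. Set
$$\alpha_v=\xi_v[n_v],\qquad B_v=\{\xi_u[n_v]:u\in N^+(v)\}.$$
Let $\Gamma_w$ be the subgraph of $J$ induced on $N^+(w)$, with each vertex $v$ renamed $\xi_v[t_w]$. It is $K_{k-1}$-free because $J$ is $K_k$-free.

Consider an edge $w\to v$. Condition (i) holds because $\xi_v[n_w]\in B_w$. The first part of (ii) holds by construction. For the second part, suppose that $u\in N^+(v)$ and $\xi_u[t_w]=\xi_{u'}[t_w]$ for some $u'\in N^+(w)$. The choice of $t_w$ gives $u=u'$, so $\Gamma_w$ has the required edge. Thus adjacent vertices of $J$ have joined labels.

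*Sampling.* Encode labels by a prefix-free code that writes $\lambda$, $|\alpha|$, $t$ and the two cardinalities in unary, followed by the strings and the adjacency matrix. A label takes $D^{O(1)}(\lambda+|\alpha|+t)$ bits. The labels above therefore take at most $Fm$ bits in total, for a suitable $F=k^{O(1)}$.

Give each vertex of $G$ its own $N$ random bits. If they begin with the code of a label, the vertex receives that label. Let $U$ consist of the edges of $G$ whose endpoints receive joined labels. Then $U$ is always $K_k$-free. With probability at least $2^{-Fm}$, the vertices of $J$ receive the labels constructed above, and then $J\subseteq U$. ∎

**The instance.** Let $G$ be a graph on $N$ vertices, with $N$ sufficiently large. Put
$$T=rF\kappa^2,\qquad \ell=4kT^2,\qquad \Lambda=e^4\ell TF,\qquad K=\Big\lfloor\frac{\ln N}{2\ln\Lambda}\Big\rfloor .$$
Note that $\ln\Lambda\le C_0\ln(rk)$ for an absolute constant $C_0$.

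Choose a prime $p>\ell$ with $N^{1/k}\le p=O(N^{1/k})$. Identify the vertices of $G$ with distinct polynomials of degree less than $k$ over $\mathbb F_p$. For $j\in[\ell]$, let $\psi_j(v)$ be the value of $v$ at $j$. For an edge $e=\{v,w\}$, let $\psi_j(e)=\{\psi_j(v),\psi_j(w)\}$.

A *lock* is a pair $s\in[F]\times E(G)$. A random *world* consists of the following independent objects:

- a uniform $i^*\in[F]$, and a graph $U$ from Lemma 4.7;
- for each lock $s$, a uniform index $j_s\in[\ell]$;
- for each lock $s$ and each set $P\subseteq\mathbb F_p$ of size one or two, a bit $Z_s(P)$ that equals $1$ with probability $1/T$.

The lock $(i,e)$ is *active* if $i=i^*$ and $e\notin U$.

Draw independent worlds $\omega_1,\dots,\omega_N$. The hypothesis $h_q$ answers two kinds of actions according to $\omega_q$.

*Probes.* A probe $(s,e)$ consists of a lock and an edge. Its response is $Z_s(\psi_{j_s}(e))$. All three responses in $\mathcal Y=\{0,1,2\}$ are assigned the cost $r/T$.

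*Claims.* A claim $(s,j,\sigma,z,q')$ consists of a lock $s$, an index $j\in[\ell]$, a tuple $\sigma\in\mathbb F_p^k$, bits $z=(z_{\mu\nu})_{1\le\mu<\nu\le k}$, and an index $q'\in[N]$. Its response under $h_q$ is:

- $2$, at cost $r$, if $j_s=j$ and $Z_s(\{\sigma_\mu,\sigma_\nu\})\ne z_{\mu\nu}$ for some $\mu<\nu$;
- $1$, at cost $1$, if $j_s=j$, all these bits agree, $s$ is active, and $q'=q$;
- $0$, at cost $0$, otherwise.

If $h_1,\dots,h_N$ are distinct, they form an identification instance with $r^{[2]}=r$. Since $p^k=O(N)$, there are $O(N^4)$ actions. The size of the instance and the time to construct it are $O(N^6)$. The exponent here does not depend on $r$ or $k$.

**Lemma 4.8.** If $G$ has a $k$-clique, then the hypotheses are distinct and $\mathrm{OPT}\le2$.

*Proof.* Let $v_1,\dots,v_k$ be a clique, and consider the $F\kappa$ locks whose edges lie in it. For each such lock $s$, probe all $\kappa$ edges of the clique, and let $z^s$ be the responses. The total cost is $F\kappa^2r/T=1$.

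Next, for these locks and all $j$ and $q'$, select the claims
$$\big(s,\ j,\ (\psi_j(v_1),\dots,\psi_j(v_k)),\ z^s,\ q'\big),$$
stopping at the first response $1$. Whenever $j=j_s$, the claimed bits are correct, so the response $2$ never occurs.

The graph $U$ of the true world omits an edge of the clique, so one of these locks is active. Hence a response $1$ does occur. Only $h_{q'}$ can give that response. This identifies the hypothesis, and shows that it differs from all the others. ∎

Call $G$ *locally sparse* if every set of $t\le2K$ vertices spans at most $dt$ edges.

**Lemma 4.9.** Suppose that $G$ is locally sparse and $K_k$-free. With probability $1-e^{-\Omega(\sqrt N)}$, either two hypotheses coincide or $\mathrm{OPT}>(K-1)r$.

*Proof.* We define a deterministic adversary that does not depend on the sampled worlds. It maintains a shrinking event $\mathcal E$, such that every world in $\mathcal E$ gives all the answers so far, whatever its index $q$.

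Let $E_s$ be the set of edges probed at lock $s$. Call $j$ *good for $s$* if $\psi_j$ is injective on the endpoints of $E_s$. Two vertices collide under fewer than $k$ of the maps $\psi_j$. So if $t=|E_s|\le T$, the fraction of indices that are not good is at most
$$\frac{2t^2k}{\ell}\le\frac t{2T}\le\frac12.\tag{2}$$

Each lock is either closed or open, and initially all are closed. The event $\mathcal E$ imposes the following conditions.

- For a closed lock $s$, the index $j_s$ is good, and $Z_s(\psi_{j_s}(e))=0$ for all $e\in E_s$.
- An open lock $s$ is inactive. Its index $j_s$ and some of its bits have recorded values.

To *open $s$ at a good index $j$*, record $j_s=j$ and record $Z_s(\psi_j(e))=0$ for all $e\in E_s$. This only shrinks $\mathcal E$.

*Answering a probe $(s,e)$.* If $s$ is closed, add $e$ to $E_s$ and answer $0$. If now $|E_s|=T$, open $s$ at its least good index, which exists by (2). If $s$ was already open, answer with the recorded value of the requested bit, first recording $0$ if it has no value.

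*Answering a claim $(s,j,\sigma,z,q')$.* Answer $0$ if $s$ is closed and $j$ is not good, or if $s$ is open with an index other than $j$. In the remaining cases, open $s$ at $j$ if it is still closed, and proceed as follows.

- If some bit $Z_s(\{\sigma_\mu,\sigma_\nu\})$ is unrecorded, record the value $1-z_{\mu\nu}$ for the first such bit, and answer $2$.
- Otherwise, answer $2$ if a recorded bit contradicts $z$, and $0$ if none does. The answer $0$ is valid because $s$ is inactive.

A claim that opens a lock always receives the answer $2$. If it did not, every set $\{\sigma_\mu,\sigma_\nu\}$ would be the image under $\psi_j$ of an edge in $E_s$. Since $\psi_j$ is injective on the endpoints of $E_s$, these edges would form a $k$-clique. Consequently, at least $r$ has been spent on every open lock.

*The probability of $\mathcal E$.* Consider an interaction of total cost at most $Kr$. It contains at most $KT$ probes and at most $K$ answers $2$, and it opens at most $K$ locks.

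By (2), a closed lock with $t$ probes meets its conditions with probability at least
$$\Big(1-\frac t{2T}\Big)\Big(1-\frac1T\Big)^t\ge e^{-3t/T}.$$
An open lock with $t$ probes and $b$ answers $2$ matches its records with probability at least $\ell^{-1}e^{-2t/T}T^{-b}$.

It remains to make the open locks inactive. Some $i\in[F]$ is the first coordinate of at most $K/F$ open locks. Their edges form a $K_k$-free graph $J$ on at most $2K$ vertices, which is sparse because $G$ is locally sparse. All open locks are inactive if $i^*=i$ and $J\subseteq U$. By Lemma 4.7, this has probability at least $2^{-K}/F$. By independence,
$$\Pr[\mathcal E]\ \ge\ e^{-3K}(\ell T)^{-K}\,2^{-K}/F\ \ge\ \Lambda^{-K}\ \ge\ N^{-1/2}.$$

*Passing to the sample.* The adversary changes its state only when it gives an answer of positive cost. This happens at most $KT$ times in an interaction of cost at most $Kr$. Such interactions therefore lead to at most
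$$(|\mathcal X|+1)^{KT}=e^{O(\log^2N)}$$
different events. For each event, splitting the sample into two halves shows that it contains fewer than two sampled worlds with probability at most $2\exp(-\lfloor N/2\rfloor N^{-1/2})$. So with probability $1-e^{-\Omega(\sqrt N)}$, every one of these events contains two sampled worlds.

Suppose that this holds and that the hypotheses are distinct. Run any correct algorithm against the adversary until it stops or its cost first exceeds $(K-1)r$. Its cost is then at most $Kr$, so two hypotheses are consistent with the run. A correct algorithm cannot stop in that situation. It therefore pays more than $(K-1)r$ on those hypotheses. ∎

*Proof of Theorem 4.2.* Take $k=\max(k_0,\lceil9a/\gamma\rceil)$, with $k_0$ and $\gamma$ from Fact 2.1. Then $\ln\Lambda\le C_1\ln(ra)$, where $C_1$ does not depend on $r$ or $a$. Set $c=1/(5C_1)$.

Suppose that an algorithm has the stated running time and factor. On an instance with $N$ hypotheses and $\mathrm{OPT}\le2$, with probability at least $2/3$ it outputs a tree of cost at most
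$$\Big(\frac{2r}{5\ln\Lambda}+o(1)\Big)\ln N\le(K-1)r,$$
provided that $N$ is large.

Given a graph $G_0$ on $N$ vertices, repeat the following trial $3N$ times.

1. Form $G$ by keeping each edge of $G_0$ independently with probability $\theta=1/\lfloor N^{1/\kappa}\rfloor$.
2. Build the instance for $G$. Abandon the trial if two hypotheses coincide.
3. Run the algorithm, and evaluate its tree on every hypothesis. Accept if the tree identifies each one at cost at most $(K-1)r$.

Reject if no trial accepts.

If $G_0$ has a $k$-clique, that clique survives with probability $\theta^\kappa\ge1/N$. By Lemma 4.8, each trial accepts with probability at least $2/(3N)$. Some trial therefore accepts with probability at least $1-e^{-2}$.

If $G_0$ has no $k$-clique, neither does $G$. Since $\theta\le2N^{-1/\kappa}$ and $d=4\kappa$, the probability that $G$ is not locally sparse is at most
$$\sum_{t=1}^{2K}N^t(t^2\theta)^{dt}\le\sum_{t\ge1}\big(N^{-3}(8K^2)^d\big)^t=O(N^{-2}).$$
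By Lemma 4.9, the probability that any trial accepts is $O(1/N)$.

We have thus decided $k$-Clique with bounded error in time $O(N^{6a+3})$. Since $6a+3\le9a\le\gamma k$, this contradicts Fact 2.1. ∎

## 5. Conclusions

For identification with a fixed second-smallest cost ratio $r$, response-dependent costs do not change the polynomial-time approximation threshold of $\ln|\mathcal H|$. They do change the degree of the polynomial. Under randomized ETH, coming within any fixed constant factor of the threshold requires a degree exponential in $r$, and such a degree suffices.

Three gaps remain. The constants in $2^{\Theta(r/\beta)}$ are not matched. For $\beta=1+\epsilon$, our lower bound does not capture the dependence on $\epsilon$ in the degree $2^{O(r/\epsilon)}$. Finally, our hard instances have $gr^{[2]}=T$ and $r_{\mathrm{cost}}=\infty$, so faster algorithms may exist when either of these larger ratios is bounded.
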